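\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\LD}{\mathcal{L}}
\newcommand{\II}{\Xi_0}
\newcommand{\UU}{S^u}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Non-Recursive Degree Gaps between Conditions\\
for Polynomial Barrier Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A barrier certificate proves that a system is safe, and a weaker condition on
certificates may admit polynomials of lower degree. Dai, Gan, Xia and Zhan
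weakened the exponential condition in two ways: by a nonlinear comparison
function, and by combining two functions. In this paper, we ask how much degree
these relaxations can save. We first construct, in a fixed dimension, robustly
safe polynomial systems of bounded degree that share one certificate of degree
two for the comparison function $-\theta+\theta^2$. It is undecidable which of
them have a polynomial certificate under the exponential condition, and for
those that do, its least degree has no computable bound. The same holds for the
size of polynomial vector certificates with a constant matrix. We then prove a
gap of the same kind between a combination of two linear functions and any
invariant given by one polynomial inequality $\varphi\le0$. Finally, we show
that other comparison functions cannot repeat this gain for continuous systems.
Every analytic comparison function can be replaced by a quadratic one. This
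costs no degree on a bounded domain. On a general semi-algebraic domain in
$\RR^n$, degree $e^{O(n)}$ suffices if the system and the given certificate
have degree at most $e$, and this order is optimal.
\end{abstract}

\noindent\textbf{Keywords:} barrier certificate, safety verification, degree
lower bound, undecidability, comparison function, hybrid system

\section{Introduction}\label{sec:intro}

Hybrid systems (HSs) model digital controllers together with the physical
processes they govern. Their reachable sets can seldom be computed, so safety
is usually proved by exhibiting an inductive invariant. One fixes a polynomial
template, imposes a condition that implies inductiveness, and solves for the
coefficients. The cost grows quickly with the degree of the template. It is
therefore important to know how the necessary degree depends on the condition.

Many conditions are available for a continuous dynamical system (CDS)
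$\dot x=f(x)$. In \cite{PJ04}, Prajna and Jadbabaie introduced \emph{barrier
certificates} $\varphi$ and the convex condition $\LD_f\varphi\le0$ on the Lie
derivative. In \cite{Kong13}, Kong et al.\ relaxed it to the \emph{exponential
condition} $\LD_f\varphi\le\alpha\varphi$, which remains a standard basis for
synthesis by semi-definite programming (SDP), see e.g.\ \cite{Wu24}. In
\cite{DGXZ}, Dai et al.\ allowed $\LD_f\varphi\le\psi(\varphi)$ for an analytic
\emph{comparison function} $\psi$, in particular
$\psi(\theta)=\alpha\theta+\beta\theta^2$, and they introduced \emph{combined}
certificates made of two functions. Later, Sogokon et al.\ proposed
\emph{vector} certificates \cite{SGTP18}, and Wang et al.\ synthesized single
polynomials under the exact inductiveness condition \cite{Wang21}.

The known gains of the relaxations in \cite{DGXZ} are small. In three of the
four experiments tabulated there the degree drops by two, and in the remaining
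one no exponential certificate was found. The authors propose, as future work,
to collect a library of further functions $\psi$. Among the other comparisons of
proof rules, Platzer proved that differential cuts cannot be eliminated from
proofs by differential induction \cite{Pla12}, and Sogokon et al.\ showed that
vector certificates can have lower degree than scalar ones \cite{SGTP18}.

Large lower bounds on degree have been obtained recently. Zhao et al.\ proved
that polynomial Lyapunov functions may need degree exponential in the ratio of
the Lipschitz constant to the decay rate \cite{ZZG26}. Bournez proved that no
constant bounds the degree of certain robust safety certificates unless
$\mathrm{P}=\mathrm{PSPACE}$ \cite{Bou26}. Finite-time blow-up of polynomial
systems is undecidable \cite{GBC08}, and so are Lyapunov stability \cite{Kor26}
and global asymptotic stability \cite{SLL26}. When a property is undecidable, no
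checkable kind of certificate is both complete and computably bounded in size.
That argument applies to all kinds of certificates alike, so it does not tell
whether one condition is better than another.

In this paper, we compare conditions on systems whose safety is evident. All
certificates are polynomials, and the results are as follows.
\begin{itemize}
\item The quadratic term of \cite{DGXZ} saves more degree than any computable
function. We give a family of systems, with fixed dimension, bounded degree and
fixed initial and unsafe boxes, that share one certificate of degree two for
$\psi(\theta)=-\theta+\theta^2$. It is undecidable which of them have an
exponential certificate, and for those that do, its least degree has no
computable bound. The same holds for the size of vector certificates with a
constant matrix (Theorem~\ref{thm:exp} and Corollary~\ref{cor:gap}).
\item Combining two functions also saves more degree than any computable
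function. Here the small certificate is a pair of linear functions. The lower
bound holds for every invariant $\varphi\le0$, however its inductiveness is
proved (Theorem~\ref{thm:comb} and Corollary~\ref{cor:gap}).
\item For CDSs, the functions $\alpha\theta+\theta^2$, $\alpha\in\RR$, already
form a complete library. Other analytic functions save no degree on bounded
domains. On unbounded semi-algebraic domains the largest possible saving is
singly exponential in the dimension (Theorems~\ref{thm:lib} and
\ref{thm:sharp}). For HSs with unbounded domains, under the jump condition of
\cite{DGXZ}, no library of polynomials of bounded degree is complete
(Example~\ref{ex:hs}).
\end{itemize}
The first two results hold both on $\RR^n$ and on every sufficiently large box.
The dimension is large, and the systems are built for the purpose.

The proofs borrow two ideas. Gaps without computable bound between two
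formalisms were found by Meyer and Fischer \cite{MF71}, and we deduce ours from
undecidability as Hartmanis did \cite{Har80}. Diophantine equations are encoded
by sines, following Richardson \cite{Ric68}. What we add is a dissipative system
in which the encoding works on a whole box of states, and two planar systems
that turn its outcome into the existence or non-existence of certificates.

Section~\ref{sec:pre} fixes the notions we use. Section~\ref{sec:enc} builds the
dissipative system, and Section~\ref{sec:gap} proves the two gaps.
Section~\ref{sec:lib} treats the library of comparison functions, and
Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

In this section, we describe the systems and the conditions to be compared.
We write $|\cdot|$ for the Euclidean norm, and $\|p\|$ for the sum of the
absolute values of the coefficients of a polynomial $p$. Inequalities between
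vectors, and the sine of a vector, are taken componentwise.

\subsection{Basic notions}

A CDS consists of a polynomial vector field $f$ on $\RR^n$ and three
semi-algebraic sets: a domain $D$, an initial set $\II$ and an unsafe set $\UU$.
It is \emph{safe} if no trajectory of $\dot x=f(x)$ within $D$ leads from $\II$
to $\UU$. The Lie derivative is $\LD_f\varphi=\nabla\varphi\cdot f$. A
\emph{box} is a product of compact intervals of positive length with rational
endpoints. A trajectory that blows up in finite time counts as unbounded.

We call $f$ \emph{dissipative} if there are a polynomial $V$ and a constant
$C>0$ such that
\begin{equation}\label{eq:diss}
V(x)\ge|x|^2,\qquad \LD_fV(x)\le C-V(x)\qquad\text{for all }x\in\RR^n .
\end{equation}
Then all trajectories exist for all $t\ge0$, and $\{V\le R\}$ is compact and
forward invariant for $R\ge C$.

\begin{definition}
A \emph{uniform family} consists of a dimension $n$, two boxes
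$\II,\UU\subset\RR^n$, and a computable sequence $(f_a)_{a\in\NN}$ of polynomial
vector fields on $\RR^n$ with rational coefficients. The degrees of the $f_a$
and the absolute values of their coefficients are bounded, and all $f_a$ satisfy
\eqref{eq:diss} with the same $V$ and $C$.
\end{definition}

\subsection{Barrier certificates}

A \emph{comparison function} is an analytic function $\psi:\RR\to\RR$ with
$\psi(0)\le0$. By uniqueness of solutions, this inequality is equivalent to the
requirement in \cite{DGXZ} that solutions of $\dot\theta=\psi(\theta)$ with
$\theta(0)\le0$ remain non-positive. Throughout, certificates are polynomials
with real coefficients.

\begin{definition}[\cite{DGXZ,Kong13}]
A polynomial $\varphi$ is a \emph{$\psi$-certificate} if
\begin{align}
&\varphi\le0\ \text{ on }\II,\qquad \varphi>0\ \text{ on }\UU,\label{eq:sign}\\
&\LD_f\varphi\le\psi(\varphi)\ \text{ on }D.\label{eq:gbc}
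\end{align}
It is an \emph{exponential certificate} with \emph{rate} $\alpha\in\RR$ if
$\psi(\theta)=\alpha\theta$.
\end{definition}

\begin{definition}[\cite{DGXZ}]
A pair of polynomials $(\chi,\varphi)$ is a \emph{combined certificate} if
$\chi\le0$ on $\II$, $\varphi$ satisfies \eqref{eq:sign}, and
\[
\LD_f\chi\le\psi_1(\chi),\qquad
\LD_f\varphi\le\psi_2(\varphi)+\delta\chi\qquad\text{on }D
\]
for some comparison functions $\psi_1,\psi_2$ and some sum of squares $\delta$.
\end{definition}

\begin{definition}[\cite{SGTP18}]
A tuple of polynomials $\Phi=(\varphi_1,\dots,\varphi_m)$ is a \emph{vector
certificate} if $\Phi\le0$ on $\II$, $\max_i\varphi_i>0$ on $\UU$, and
$\LD_f\Phi\le\Lambda\Phi$ on $D$ for some constant real matrix $\Lambda$ with
non-negative off-diagonal entries. Its \emph{size} is the maximum of $m$ and the
degrees of the $\varphi_i$.
\end{definition}

Each of these certificates implies safety. Exponential certificates are the
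vector certificates with $m=1$. We also need the weakest inductive notion that
uses one inequality $\varphi\le0$.

\begin{definition}
An \emph{inductive polynomial} is a polynomial $\varphi$ that satisfies
\eqref{eq:sign} and such that no trajectory within $D$ leads from
$\{\varphi\le0\}$ to $\{\varphi>0\}$.
\end{definition}

By the comparison principle, every $\psi$-certificate is an inductive polynomial.

\section{Encoding Diophantine Equations by Dissipative Systems}\label{sec:enc}

In this section, we construct a system in which all trajectories from a given
box escape to infinity exactly when a Diophantine equation is solvable. We then
show that escape in backward time yields exponential certificates.

Fix a recursively enumerable set $A\subseteq\NN$. By the
Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat93}, there is a polynomial
$P$ with integer coefficients such that
\[
a\in A\iff P(a,\nu_1,\dots,\nu_k)=0\ \text{ for some }\nu_1,\dots,\nu_k\in\ZZ .
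\]
Let $d\ge1$ bound the degree of $P$, and put
\[
P_a(y_0,\dots,y_k)=y_0^d\,P(a,y_1/y_0,\dots,y_k/y_0),\qquad
c_a=2^dd\,(\|P_a\|+1).
\]

\subsection{Two lemmas on the sine function}

The next two lemmas are variants of those of Richardson \cite{Ric68}; see also
\cite[Chapter~9]{Mat93}. For $y,s\in\RR^{k+1}$ define
\begin{align*}
E_1(y,s)&=|s|^2-|y|^2,\\
E_2(y,s)&=1-(y_0-3)^2-P_a(y)^2-c_a^2(1+|y|^2)^d|s|^2 .
\end{align*}

\begin{lemma}\label{lem:test}
If $a\in A$, then $E_2(y,0)>0$ for some $y\in\pi\ZZ^{k+1}$. If $a\notin A$, then
$E_2(y,\sin y)\le0$ for all $y\in\RR^{k+1}$.
\end{lemma}

\begin{proof}
If $P(a,\nu_1,\dots,\nu_k)=0$, then $y=\pi(1,\nu_1,\dots,\nu_k)$ gives
$E_2(y,0)=1-(\pi-3)^2>0$.

Now suppose that $E_2(y,\sin y)>0$, and let $R=(1+|y|^2)^{1/2}$. Then $2<y_0<4$,
$|P_a(y)|<1$ and $|\sin y|<1/(c_aR^d)$. Let $\pi\nu$ be a point of
$\pi\ZZ^{k+1}$ nearest to $y$. Then $\nu_0=1$ and
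\[
|y-\pi\nu|\le2|\sin y|<2/(c_aR^d)\le1 .
\]
The segment from $y$ to $\pi\nu$ lies in the ball of radius $2R$ about the
origin, where $|\nabla P_a|\le d\|P_a\|(2R)^{d-1}$. Hence
\[
\pi^d|P(a,\nu_1,\dots,\nu_k)|=|P_a(\pi\nu)|<1+2^dd\|P_a\|/c_a<2 .
\]
So the integer $P(a,\nu_1,\dots,\nu_k)$ is zero, and $a\in A$.
\end{proof}

\begin{lemma}\label{lem:dense}
Let $y_j(\sigma)=\sigma\sin(\sigma^{2j+1}+\gamma_j)$ for $0\le j\le k$, where the
$\gamma_j$ are arbitrary reals. For every non-empty open set
$\mathcal O\subseteq\RR^{k+1}$ there are arbitrarily large $T$ such that
$y(\sigma)\in\mathcal O$ for all $\sigma\in[T,T+T^{-2k-2}]$.
\end{lemma}

\begin{proof}
Fix $y^*\in\mathcal O$, take a large $S>|y^*|$, and set $T_{-1}=S$. Suppose that
$T_{j-1}\ge S$ has been chosen. On $[T_{j-1},T_{j-1}+2\pi S^{-2j}]$ the function
$\sigma^{2j+1}$ increases by at least $2\pi$, so $y_j$ takes every value in
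$[-S,S]$. Choose $T_j$ in this interval with $y_j(T_j)=y_j^*$.

Let $T=T_k$ and $\sigma\in[T,T+T^{-2k-2}]$. For every $j$ we have
$0\le\sigma-T_j=O(S^{-2j-2})$. All these points lie in $[S,2S]$, where
$dy_j/d\sigma=O(S^{2j+1})$. Thus $y(\sigma)=y^*+O(1/S)$.
\end{proof}

\subsection{The search system}

The state is
$\xi=(\rho,u,v,w)\in\RR\times\CC^{k+1}\times\CC^{k+1}\times\RR^3$, which we
identify with a point of $\RR^{4k+8}$. The variable $1/\rho$ is a clock. The
oscillators $u_j$ generate the curve $y$ of Lemma~\ref{lem:dense}, and the
oscillators $v_j$ generate $\sin y$. The variables $w_0,w_1,w_2$ are alarms,
which detect a wrong amplitude, a wrong phase and an integer solution,
respectively. They are driven by
\[
G_0=\sum_{j=0}^k\bigl(2-|u_j|^2-|v_j|^2\bigr),\qquad
G_l=\rho^{2d}E_l\Bigl(\frac{\im u}{\rho},\,\im v\Bigr)\quad(l=1,2).
\]
These are polynomials in the real coordinates, with integer coefficients and
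degree at most $2d+2$. Put
\[
b_a=8\max_l\|G_l\|,\qquad N=2d+2k+3,\qquad \kappa=\rho^N(1-\rho^2).
\]
The \emph{search system} $\xi'=g_a(\xi)$, whose time we denote by $\tau$, is
\begin{equation}\label{eq:search}
\left\{\begin{aligned}
\rho'&=-\rho^2\kappa,\\
u_j'&=\bigl(|u_j|^2-1+\ii(2j+1)\kappa\rho^{-2j}\bigr)u_j,\\
v_j'&=\bigl(|v_j|^2-1+\ii\kappa\,[\,\im u_j+(2j+1)\rho^{-2j-1}\re u_j\,]\bigr)v_j,\\
w_l'&=w_l^2(1+w_l)+G_l/b_a .
\end{aligned}\right.
\end{equation}
As $N>2k+1$, the field $g_a$ is polynomial. Its coefficients are rational and
computable from $a$. Their absolute values and the degree are bounded
independently of $a$. Let
\[
Q=[-1,1]^{4k+8},\qquad
B=\{\xi\in Q\mid \tfrac13\le\rho\le\tfrac12,\ -\tfrac12\le w_l\le0\ (l=0,1,2)\}.
\]

\begin{lemma}\label{lem:search}
The search system has the following properties.
\begin{enumerate}
\item[i)] The field $-g_a$ is dissipative, with $V$ and $C$ independent of $a$.
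\item[ii)] If $a\in A$, every forward trajectory of $g_a$ from $B$ is unbounded.
\item[iii)] If $a\notin A$, there is a trajectory $\xi(\tau)$ of $g_a$ with
$\xi(0)\in B$ and $\xi(\tau)\in Q$ for all $\tau\ge0$, whose $\omega$-limit set
contains an equilibrium $\xi^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) The constants $C_i$ below do not depend on $a$. Let
$W=1+\rho^2+|u|^2+|v|^2$ and $m=2d+2\ge4$. Since $N+3$ is even,
\[
\LD_{g_a}W=2\rho^{N+3}(\rho^2-1)
+2\sum_j\bigl(|u_j|^4-|u_j|^2+|v_j|^4-|v_j|^2\bigr)\ge2W-C_1 .
\]
Hence $\LD_{g_a}W^m\ge4W^m-C_2$. Moreover $(G_l/b_a)^2\le W^m$, so
\[
\LD_{g_a}w_l^2\ge2w_l^4+2w_l^3-w_l^2-W^m\ge w_l^2-W^m-C_3 .
\]
Thus $V=W^m+|w|^2$ satisfies $V\ge|\xi|^2$ and $\LD_{g_a}V\ge V-C_2-3C_3$.

Before proving ii) and iii), we collect some facts about a trajectory from $B$
that exists for all $\tau\ge0$. The variable $\rho$ decreases to $0$, and
$\sigma=1/\rho$ satisfies $\sigma'=\kappa$, with $0<\kappa\le\sigma^{-N}$. Each
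of $|u_j|$ and $|v_j|$ obeys $r'=r(r^2-1)$. It would blow up if it exceeded $1$,
so it is at most $1$ and non-increasing. Therefore $|G_l|/b_a\le1/8$. The
constant $-1/2$ is then a subsolution of the equation for $w_l$, and so
\begin{equation}\label{eq:alarm}
w_l\ge-\tfrac12,\qquad w_l'\ge G_l/b_a .
\end{equation}
If all $|u_j|$ and $|v_j|$ equal $1$, then integrating the arguments of $u_j$
and $v_j$ gives constants $\gamma_j,\varepsilon_j$ with
\[
u_j=\exp\bigl(\ii(\sigma^{2j+1}+\gamma_j)\bigr),\qquad
v_j=\exp\bigl(\ii(y_j+\varepsilon_j)\bigr),\qquad\text{where } y_j=\sigma\im u_j .
\]
In that case $y$ is the curve of Lemma~\ref{lem:dense}, and
\begin{equation}\label{eq:G}
G_l=\sigma^{-2d}F_l(y),\qquad
F_l(y)=E_l\bigl(y,\sin(y+\varepsilon)\bigr)\qquad(l=1,2).
\end{equation}

ii) Suppose that a trajectory from $B$ is bounded. By \eqref{eq:alarm}, the
integrals of $G_l$ over intervals of time are uniformly bounded above. Since
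$G_0$ is non-negative and non-decreasing, it must vanish. So all $|u_j|$ and
$|v_j|$ equal $1$, and \eqref{eq:G} holds.

If $\sin\varepsilon\ne0$, then $F_1(0)>0$. If $\sin\varepsilon=0$, then
$\sin(y+\varepsilon)$ vanishes on $\pi\ZZ^{k+1}$, and $F_2$ is positive
somewhere by Lemma~\ref{lem:test}. In both cases some $F_l$ is at least
$\eta>0$ on a non-empty open set. By Lemma~\ref{lem:dense}, for arbitrarily large
$T$ there is an interval of time on which
\[
\int G_l\,d\tau=\int_T^{T+T^{-2k-2}}\frac{\sigma^{-2d}F_l(y)}{\kappa}\,d\sigma
\ge\eta\,T^{N-2d-2k-2}=\eta T .
\]
This contradicts the uniform bound.

iii) Start from $\rho=1/2$, $u_j=v_j=1$ and $w=0$. The equations for
$(\rho,u,v)$ do not involve $w$. Their solution exists for all $\tau\ge0$, has
$|u_j|=|v_j|=1$, and satisfies \eqref{eq:G} with $\varepsilon=0$. So $G_0=0$ and
$G_1\le0$, and $G_2\le0$ by Lemma~\ref{lem:test}. The constants $-1/2$ and $0$
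are a subsolution and a supersolution of the equation for $w_l$. Hence
$-1/2\le w_l\le0$, and the trajectory stays in $Q$.

Its $\omega$-limit set is non-empty, compact and invariant, and on it $\rho=0$
and $|u_j|=|v_j|=1$. Along a trajectory in this set, $(\rho,u,v)$ is constant,
and each $w_l$ is a bounded solution of a scalar autonomous equation. Such a
trajectory converges to an equilibrium, which again lies in the set.
\end{proof}

\subsection{Existence of exponential certificates}

The following lemma uses an integral along trajectories and polynomial
approximation, as in converse Lyapunov theorems \cite{Mas49,Pee09}. A final
correction term makes the certificate valid on all of $\RR^n$.

\begin{lemma}\label{lem:conv}
Let $f$ be dissipative, and let $\II$ and $\UU$ be compact. Suppose that the CDS
with domain $\RR^n$ is safe, and that every point of $\UU$ has an unbounded
backward trajectory. Then for every $\alpha<0$ there is a polynomial $\varphi$
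with $\varphi<0$ on $\II$, $\varphi>0$ on $\UU$, and
$\LD_f\varphi<\alpha\varphi$ on $\RR^n$.
\end{lemma}

\begin{proof}
Let $X_t$ be the flow. Choose $R\ge2C$ with $\II\cup\UU\subseteq\{V\le R\}$, and
put $M=\{V\le3R\}$. The compact sets $X_t(M)$ decrease with $t$. A point in all
of them has its whole backward trajectory in $M$, so it is not in $\UU$. By
compactness, $X_T(M)\cap\UU=\emptyset$ for some $T>0$. By safety, the compact set
\[
Z=X_T(M)\cup\bigcup_{0\le t\le T}X_t(\II)
\]
is disjoint from $\UU$. Take a smooth function $b\ge0$ that vanishes on $Z$ and
is positive on $\UU$, and define
\[
F(x)=\int_0^T\exp(-\alpha t)\,b(X_t(x))\,dt .
\]
Then $F$ is smooth, $F=0$ on $\II$, and $F>0$ on $\UU$. Integration by parts
gives
\[
\LD_fF=\alpha F+\exp(-\alpha T)\,b\circ X_T-b\le\alpha F\qquad\text{on }M .
\]
As $\alpha<0$, for small $\eta>0$ the function $F-\eta$ satisfies the three
required strict inequalities, with $M$ in place of $\RR^n$. So does a polynomial
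$p$ that is sufficiently $C^1$-close to it on $M$.

Let $r_m=(V/(2R))^m$. We show that $\varphi=p+r_m$ works for large $m$. On
$\{V\le R\}$, both $r_m$ and its gradient tend to $0$ uniformly, so the three
inequalities persist there. On $\{V\ge R\}$ we have $\LD_fV\le-V/2$, whence
\[
\LD_fr_m-\alpha r_m\le(-m/2-\alpha)r_m\le-r_m
\]
for large $m$. This settles the region $R\le V\le3R$. On $\{V\ge3R\}$, the
inequality $V\ge|x|^2$ gives $|\LD_fp-\alpha p|\le C'r_j$ for some $C'$ and $j$.
There $r_m\ge(3/2)^{m-j}r_j>C'r_j$ for large $m$, which settles the last region.
\end{proof}

\section{Comparing Barrier Certificate Conditions}\label{sec:gap}

In this section, we run the search system backward beside a planar system.
Given a dissipative field $h$ on $\RR^2$ with rational coefficients, and two
boxes $I,U\subseteq[-4,4]^2$, let $n=4k+10$ and
\begin{equation}\label{eq:prod}
f_a(\xi,z)=\bigl(-g_a(\xi),\,h(z)\bigr),\qquad \II=Q\times I,\qquad \UU=B\times U .
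\end{equation}
Adding the functions $V$ of the two factors shows that this is a uniform family.
Let $K$ be a forward invariant sublevel set of the sum that contains
$[-4,4]^n$. It is compact and does not depend on $a$.

The planar factor alone will prove safety on $\RR^n$. If $a\in A$, then by
Lemma~\ref{lem:search}~ii) every point of $\UU$ has an unbounded backward
trajectory, so Lemma~\ref{lem:conv} applies. It remains to choose $h$ so that
the bounded trajectory of Lemma~\ref{lem:search}~iii) excludes the certificates
in question when $a\notin A$.

\subsection{Quadratic comparison functions}

\begin{theorem}\label{thm:exp}
For every recursively enumerable set $A\subseteq\NN$ there are a uniform family
and a compact set $K$ such that the following hold for every domain
$D\supseteq K$.
\begin{enumerate}
\item[i)] One polynomial of degree two is a $\psi$-certificate of all $f_a$,
with $\psi(\theta)=-\theta+\theta^2$.
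\item[ii)] If $a\in A$, then $f_a$ has an exponential certificate with every
rate $\alpha<0$.
\item[iii)] If $a\notin A$, then $f_a$ has no vector certificate. In particular,
it has no exponential certificate with any rate.
\end{enumerate}
\end{theorem}

\begin{proof}
In \eqref{eq:prod} take $I=[-1,1]^2$, $U=[\frac52,\frac72]\times[-1,1]$ and
\[
h=\Bigl(\frac{\partial H}{\partial z_2},-\frac{\partial H}{\partial z_1}\Bigr)-24Hz,
\qquad H=16z_2^2+(z_1-3)^2(z_1^2-1).
\]
Then
\[
z\cdot h=z_2(-4z_1^3+18z_1^2+16z_1-6)-24H|z|^2 .
\]
For large $|z|$ we have $H\ge(z_1^4+z_2^2)/2$, and the first term is
$O(|z|^2(1+z_1^2))=o(H|z|^2)$. So $z\cdot h\le-|z|^2$ for large $|z|$, and $h$ is
dissipative with $V=|z|^2$.

i) Let $|z|=2$. The first term above is at most $2(32+72+32+6)=284$. If
$|z_1|\le1$, then $H\ge48-16=32$. If $1\le|z_1|\le2$, then
$H\ge64-16z_1^2+z_1^2-1\ge3$. Hence
\begin{equation}\label{eq:margin}
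z\cdot h\le284-288=-4\qquad\text{for }|z|=2 .
\end{equation}
Put $\phi=|z|^2-4$. The polynomial $\LD_h\phi+\phi$ is negative on $\{\phi=0\}$
and for large $|z|$. It is therefore non-negative only on a compact set on which
$\phi\ne0$, and so it is at most $\beta\phi^2$ on $\RR^2$ for some integer
$\beta\ge1$. Now $\varphi=\beta\phi$ satisfies \eqref{eq:sign}, and
$\LD_{f_a}\varphi\le-\varphi+\varphi^2$ on $\RR^n$.

ii) By i) the system is safe on $\RR^n$. Apply Lemmas~\ref{lem:search}~ii) and
\ref{lem:conv}.

iii) The zero set of $H$ consists of the point $z^*=(3,0)$ and the oval
\[
\Gamma=\bigl\{\bigl(\cos\vartheta,\ \tfrac14(3-\cos\vartheta)\sin\vartheta\bigr)
\mid\vartheta\in\RR\bigr\}\subseteq I .
\]
The gradient of $H$ vanishes at $z^*$ and nowhere on $\Gamma$. So $z^*$ is an
equilibrium of $h$, and $\Gamma$ is a periodic orbit. We shall use the following
fact.
\begin{equation}\label{eq:zar}
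\text{A polynomial that is constant on $\Gamma$ takes the same value at $z^*$.}
\end{equation}
Indeed, its composition with the above parametrization is an entire function of
$\vartheta$, and a complex $\vartheta$ with $\cos\vartheta=3$ is mapped to $z^*$.

Let $a\notin A$, and suppose that $\Phi$ is a vector certificate with matrix
$\Lambda$. The exponential of a matrix with non-negative off-diagonal entries is
non-negative. By variation of constants, $\Phi\le0$ along all forward
trajectories from $\II$; these stay in $K\subseteq D$.

Take $\xi(\tau)$ and $\xi^*$ from Lemma~\ref{lem:search}~iii). Then
$x^-(t)=(\xi(-t),z^*)$, $t\le0$, is a trajectory of $f_a$ in $K$ with
$x^-(0)\in\UU$. Call an index $i$ \emph{active} if $\varphi_i(x^-(t))>0$ for
some $t\le0$. At least one index is active. Draw an edge $i\to j$ whenever
$i\ne j$ and $\Lambda_{ij}>0$. Among the strongly connected components that
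contain an active index, choose a component $J$ from which no other one can be
reached. Every edge that leaves $J$ ends at an inactive index. Writing $\Phi_J$
and $\Lambda_J$ for the corresponding subvector and principal submatrix, we get
\begin{equation}\label{eq:block}
\frac{d}{dt}\Phi_J\le\Lambda_J\Phi_J
\end{equation}
along $x^-$. The same inequality holds along every forward trajectory from
$\II$, since there $\Phi\le0$.

Apply the Perron--Frobenius theorem \cite{BP94} to $\Lambda_J$ plus a large
multiple of the identity. It shows that $\Lambda_J$ has a simple real eigenvalue
$\mu$ with positive left and right eigenvectors $\ell$ and $r$, and that all
other eigenvalues have real part less than $\mu$. By \eqref{eq:block}, for
$t_0\le t\le0$ and $c>0$,
\begin{equation}\label{eq:prop}
\Phi_J(x^-(t_0))\le c\,r\quad\Longrightarrow\quad
\Phi_J(x^-(t))\le c\exp(\mu(t-t_0))\,r .
\end{equation}
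We show that $\Phi_J\le0$ along $x^-$, which contradicts the choice of $J$.

\emph{Case $\mu<0$.} As $x^-$ is bounded, one $c$ serves for all $t_0$ in
\eqref{eq:prop}. Let $t_0\to-\infty$.

\emph{Case $\mu>0$.} Along a trajectory from $x_0\in\II$, \eqref{eq:block} gives
$\ell\cdot\Phi_J(x(t))\le\exp(\mu t)\,\ell\cdot\Phi_J(x_0)$. The left side is
bounded, so $\ell\cdot\Phi_J(x_0)\ge0$. As $\Phi_J(x_0)\le0$, this forces
$\Phi_J(x_0)=0$. So $\Phi_J$ vanishes on the box $\II$, and hence everywhere.

\emph{Case $\mu=0$.} Let $\Psi(t)\le0$ be the value of $\Phi_J$ along the
periodic orbit $\{\xi^*\}\times\Gamma\subseteq\II$. The vector
$\Lambda_J\Psi-\dot\Psi$ is non-negative. Its product with $\ell$ is
$-\ell\cdot\dot\Psi$, which has mean zero. Hence $\dot\Psi=\Lambda_J\Psi$. Every
solution of this equation converges as $t\to\infty$, so the periodic solution
$\Psi$ is constant. By \eqref{eq:zar}, $\Phi_J(\xi^*,z^*)=\Psi\le0$. Finally,
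$x^-(t_0)$ tends to $(\xi^*,z^*)$ along a sequence of times $t_0\to-\infty$, so
\eqref{eq:prop} applies with arbitrarily small $c$.
\end{proof}

\begin{remark}
By \eqref{eq:margin}, every $f_a$ remains safe under any additive disturbance of
norm less than $2$. So the safety margin does not shrink with $a$. Also, the
proof of iii) applies to rational functions whose denominators do not vanish on
$K$. To obtain \eqref{eq:zar} for a function $p/q$ with value $c$ on $\Gamma$,
apply it to $p-cq$.
\end{remark}

\subsection{Combined barrier certificates}

For the second relaxation of \cite{DGXZ}, the lower bound does not depend on the
condition imposed on the single polynomial.

\begin{theorem}\label{thm:comb}
For every recursively enumerable set $A\subseteq\NN$ there are a uniform family
and a compact set $K$ such that the following hold for every domain
$D\supseteq K$.
\begin{enumerate}
\item[i)] One pair of linear functions is a combined certificate of all $f_a$.
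\item[ii)] If $a\in A$, then $f_a$ has an exponential certificate with every
rate $\alpha<0$.
\item[iii)] If $a\notin A$, then $f_a$ has no inductive polynomial. In
particular, it has no $\psi$-certificate for any $\psi$.
\end{enumerate}
\end{theorem}

\begin{proof}
In \eqref{eq:prod} take
\[
h=(-z_1^3,\ z_2^2-z_2^3+z_1),\qquad I=[-1,0]^2,\qquad
U=[-\tfrac12,\tfrac12]\times[\tfrac12,\tfrac32].
\]
As $z\cdot h=-z_1^4-z_2^4+z_2^3+z_1z_2$, the field $h$ is dissipative. The pair
$(\chi,\varphi)=(z_1,z_2)$ is a combined certificate on $\RR^n$, with
$\psi_1(\theta)=-\theta^3$, $\psi_2(\theta)=\theta^2-\theta^3$ and $\delta=1$.
This proves i), and ii) follows from Lemmas~\ref{lem:search}~ii) and
\ref{lem:conv}.

For iii), we first claim that every trajectory of $h$ from
\[
\Omega=\bigl\{z\in[-2,2]^2\mid z_1>0,\ \text{ or }\
|z_1|<\tfrac18\text{ and }z_2>\tfrac12\bigr\}
\]
tends to $(0,1)$, the centre of $U$. We have
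$z_1(t)=z_1(0)(1+2z_1(0)^2t)^{-1/2}$. In both parts of $\Omega$ this gives
$z_1(t)>-1/8$, so $\dot z_2>0$ whenever $z_2=1/2$. Thus $z_2$ stays above $1/2$
once it is there. If $z_1(0)>0$, it does get there, because $\dot z_2\ge z_1$
while $z_2\le1$, and $\int_0^\infty z_1\,dt=\infty$. The claim now follows from
$\frac{d}{dt}(z_2-1)=-z_2^2(z_2-1)+z_1$ and $z_1\to0$.

Let $a\notin A$, and suppose that $\varphi$ is an inductive polynomial. With
$\xi(\tau)$ from Lemma~\ref{lem:search}~iii), put
$q_\tau(z)=\varphi(\xi(\tau),z)$. Since $\xi(\tau)\in Q$, we have $q_\tau\le0$
on $I$. Now fix $z\in\Omega$, and let $z(t)$ be its trajectory under $h$. The
trajectory of $f_a$ from $(\xi(\tau),z)$ stays in $K$ and is at
$(\xi(0),z(\tau))$ at time $\tau$. For all large $\tau$ this point is in $\UU$,
and therefore $q_\tau(z)>0$.

In particular, $q_\tau\ne0$ for large $\tau$. The degrees of the $q_\tau$ are
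bounded, so $q_\tau/\|q_\tau\|$ converges to a polynomial $q\ne0$ along some
sequence $\tau\to\infty$. It satisfies $q\le0$ on $I$ and $q\ge0$ on $\Omega$.

Write $q=z_1^m\tilde q$, where $m\ge0$ and $\tilde q(0,\cdot)$ is not the zero
polynomial. Choose $c_1\in(-1,0)$ and $c_2\in(\frac12,2)$ that are not zeros of
$\tilde q(0,\cdot)$. Near $z_1=0$, the function $q(z_1,c_1)$ is non-positive on
the left and non-negative on the right, so $m$ is odd. The function $q(z_1,c_2)$
is non-negative on both sides, so $m$ is even. This is a contradiction.
\end{proof}

\subsection{Consequences for synthesis}

\begin{corollary}\label{cor:gap}
Let $A$ be recursively enumerable but undecidable, and let $D$ be $\RR^n$ or a
box containing $K$.
\begin{enumerate}
\item[i)] In the family of Theorem~\ref{thm:exp}, it is undecidable whether
$f_a$ has an exponential certificate, and whether it has a vector certificate.
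For every computable $b:\NN\to\NN$, some $f_a$ has an exponential certificate
but no vector certificate of size at most $b(a)$. In particular, all its
exponential certificates have degree greater than $b(a)$.
\item[ii)] In the family of Theorem~\ref{thm:comb}, it is undecidable whether
$f_a$ has an inductive polynomial. For every computable $b:\NN\to\NN$, some
$f_a$ has an exponential certificate but no inductive polynomial of degree at
most $b(a)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By the two theorems, each of the existence statements is equivalent to
$a\in A$. The existence of a vector certificate of at most a given size is a
first-order sentence over the reals, so it is decidable by Tarski's theorem. The
existence of an inductive polynomial of at most a given degree is decidable as
well. Indeed, Liu et al.\ \cite{LZZ11} showed how to compute, for a polynomial
field, a semi-algebraic domain and a parametric semi-algebraic template, a
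first-order formula in the parameters that is equivalent to inductiveness. If a
computable $b$ bounded the least size or degree for all $a\in A$, these tests
would decide $A$.
\end{proof}

Since $f_a$ is computable from $a$, no computable function of the description
of the system is a bound either.

\begin{remark}
Let $D\supseteq K$ be a box, and describe each box by inequalities
$(x_i-l_i)(u_i-x_i)\ge0$. By Putinar's theorem \cite{Put93}, a polynomial that is
positive on a box is a combination of $1$ and these polynomials with
sum-of-squares coefficients. The inequalities in Lemma~\ref{lem:conv} are
strict. Hence, for both families, the usual sequence of SDPs for the exponential
condition with rate $-1$ contains a feasible program exactly when $a\in A$. No
computable rule tells how far the degree must be raised before giving up.
\end{remark}

\begin{remark}
By a theorem of Sun \cite{Sun21}, eleven integer unknowns suffice for every
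recursively enumerable set. So one can take $n=54$ in both theorems. We have not
tried to reduce this number.
\end{remark}

\section{A Complete Library of Comparison Functions}\label{sec:lib}

After Theorem~\ref{thm:exp}, one might expect a similar gain from each further
enlargement of the class of comparison functions. In this section, we show that
this does not happen for CDSs, and we determine the order of the gain that
remains.

\subsection{Comparison functions for CDSs}

The next lemma trades the degree of $\psi$ for the degree of the certificate.

\begin{lemma}\label{lem:trade}
Let $r,s\ge2$ be even, and let $m\ge1$ be odd with $m(s-1)\ge r-1$. If $\varphi$
is a certificate for $\alpha\theta+C(\theta^2+\theta^r)$, then
$\varphi+\varphi^m$ is a certificate for $\alpha\theta+C'(\theta^2+\theta^s)$
for some $C'>0$.
\end{lemma}

\begin{proof}
The polynomial $p(\theta)=\theta+\theta^m$ has the sign of $\theta$, and $p'>0$.
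So $p(\varphi)$ satisfies \eqref{eq:sign}, and on $D$ we have
$\LD_fp(\varphi)-\alpha p(\varphi)\le R(\varphi)$, where
\[
R(\theta)=p'(\theta)\bigl(\alpha\theta+C\theta^2+C\theta^r\bigr)-\alpha p(\theta).
\]
The polynomial $R$ is divisible by $\theta^2$ and has degree at most
$m-1+r\le ms$. Hence, for some $C'>0$,
$R(\theta)\le C'(\theta^2+\theta^{ms})\le C'(p(\theta)^2+p(\theta)^s)$ on $\RR$.
\end{proof}

\begin{theorem}\label{thm:lib}
Let $\varphi$ be a $\psi$-certificate of a CDS in $\RR^n$, for an arbitrary
comparison function $\psi$, and let $\alpha=\psi'(0)$.
\begin{enumerate}
\item[i)] If $D$ is bounded, a positive multiple of $\varphi$ is a certificate
for $\alpha\theta+\theta^2$.
\item[ii)] In general, let $e\ge2$ bound the degrees of $f$, of $\varphi$ and of
the polynomials that define $D$. Then there is a certificate for
$\alpha\theta+\theta^2$ of degree $e^{O(n)}$.
\end{enumerate}
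\end{theorem}

\begin{proof}
If $\varphi$ is a certificate for $\alpha\theta+\beta\theta^2$ with $\beta>0$,
then $\beta\varphi$ is one for $\alpha\theta+\theta^2$. Since $\psi(0)\le0$,
Taylor's formula gives $\psi(\theta)\le\alpha\theta+\beta\theta^2$ on any bounded
interval, for a suitable $\beta>0$. This proves i).

For ii), let $Y=\{(\varphi(x),\LD_f\varphi(x))\mid x\in D\}\subseteq\RR^2$.
Eliminating one block of $n$ real quantifiers from a formula of degree at most
$2e$ gives a quantifier-free formula of degree $\Delta=e^{O(n)}$
\cite[Theorem~14.16]{BPR06}. So $Y$ is defined by sign conditions on finitely
many non-zero polynomials of degree at most $\Delta$.

For $\theta\in\varphi(D)$ put $M(\theta)=\sup\{y\mid(\theta,y)\in Y\}$. By
\eqref{eq:gbc}, $M(\theta)\le\psi(\theta)<\infty$. The point $(\theta,M(\theta))$
lies on the boundary of $Y$, so it is a zero of one of the defining polynomials.
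Regard these as polynomials in $y$. For large $|\theta|$ their leading
coefficients are bounded away from zero, and all their coefficients are
$O(|\theta|^\Delta)$. Cauchy's bound on roots gives
$M(\theta)=O(|\theta|^\Delta)$.

Let $r$ be the least even integer with $r\ge\max(2,\Delta)$. Using Taylor's
formula for bounded $\theta$, we obtain
$\LD_f\varphi\le\alpha\varphi+C(\varphi^2+\varphi^r)$ on $D$ for some $C$. Apply
Lemma~\ref{lem:trade} with $s=2$ and $m=r-1$, and rescale.
\end{proof}

The exponential growth in ii) cannot be avoided. In fact, Lemma~\ref{lem:trade}
is exactly optimal for the following system.

\begin{theorem}\label{thm:sharp}
For $e\ge2$ and $n\ge1$, consider the CDS in the variables
$(z,x)\in\RR\times\RR^n$ given by
\[
\dot z=z^2F,\qquad \dot x=|x|^{2e+2}x,\qquad
F=x_n^2\Bigl(1-\sum_{i=1}^n(x_i-x_{i-1}^e)^2\Bigr),
\]
where $x_0$ stands for $z$, with $D=\RR^{n+1}$, $\II=\{z\le0\}$ and
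$\UU=\{z>0\}$. Let $s\ge2$ be even. The least degree of a $\psi$-certificate,
over all comparison functions with $\psi(\theta)=O(\theta^s)$ as
$\theta\to+\infty$, is the least odd integer $m$ with
\[
m\ge\frac{2e^n+1}{s-1}.
\]
In particular, this system of degree $2e+4$ has a linear $\psi$-certificate for
some $\psi$, while quadratic comparison functions need degree $2e^n+1$.
\end{theorem}

\begin{proof}
Put $r=2e^n+2$. Where $F>0$ we have $|x_i|\le|x_{i-1}|^e+1$ for all $i$, and
$F\le x_n^2$. So $F\le C(1+z^{2e^n})$ everywhere for some $C>0$, and $z$ is a
certificate for $C(\theta^2+\theta^r)$. Lemma~\ref{lem:trade} gives the upper
bound.

Conversely, let $\varphi$ be a $\psi$-certificate. By \eqref{eq:sign} and
continuity, $\varphi(0,x)=0$. We claim that $\varphi$ does not depend on $x$.
Otherwise there is a unit vector $\omega$ such that
\[
\varphi(z,\lambda\omega)=\sum_{i\ge1,\ j\ge0}c_{ij}z^i\lambda^j
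\]
depends on $\lambda$. Let $\gamma=\max\{j/i\mid c_{ij}\ne0\}>0$ and
$G(\zeta)=\sum_{j=\gamma i}c_{ij}\zeta^i$. Then $G$ is a non-zero polynomial with
$G(0)=0$. Along the curve $(z,x)=(\zeta\lambda^{-\gamma},\lambda\omega)$, as
$\lambda\to+\infty$,
\[
\varphi\to G(\zeta),\qquad
z\,\partial_z\varphi\to\zeta G'(\zeta),\qquad
x\cdot\nabla_x\varphi\to\gamma\zeta G'(\zeta).
\]
The first limit shows that $G\ge0$ on $(0,\infty)$. So we can fix $\zeta>0$ with
$G'(\zeta)>0$. As $z\to0$ and $\deg F=2e+2$, we have $zF=o(\lambda^{2e+2})$, and
therefore
\[
\LD_f\varphi=zF\cdot z\,\partial_z\varphi
+\lambda^{2e+2}\,x\cdot\nabla_x\varphi\to+\infty .
\]
But $\psi(\varphi)$ stays bounded, which contradicts \eqref{eq:gbc} and proves
the claim.

By \eqref{eq:sign}, the polynomial $\varphi(z)$ has odd degree $m$ and a positive
leading coefficient. At the points with $x_i=z^{e^i}$, condition \eqref{eq:gbc}
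reads $\varphi'(z)z^r\le\psi(\varphi(z))$. Letting $z\to+\infty$ gives
$m-1+r\le ms$.
\end{proof}

\begin{remark}
The parameter $\alpha$ cannot be confined to a finite set. Take
$\dot z=\lambda z$ with $D=[-1,1]$, $\II=[-1,0]$ and $\UU=(0,1]$. A
$\psi$-certificate has the form $cz^m+O(z^{m+1})$ with $c>0$ and $m$ odd.
Condition \eqref{eq:gbc} at $z=0$ forces $\psi(0)=0$, and on the two sides of $0$
it then forces $\psi'(0)=m\lambda$. So no finite library serves all
$\lambda\in\NN$.
\end{remark}

\subsection{Comparison functions for HSs}

For an HS, the condition of \cite[Theorem~3]{DGXZ} asks for a
$\psi_q$-certificate $\varphi_q$ in each mode $q$. For each jump from $q$ to $q'$
with reset $R$, it also asks for a constant $c\ge0$ such that
$\varphi_{q'}(R(x))\le c\,\varphi_q(x)$ on the guard. If all mode domains are
bounded, Taylor's formula again replaces each $\psi_q$ by a quadratic function
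without changing $\varphi_q$. With unbounded domains, however, a jump can forbid
the substitution of Lemma~\ref{lem:trade}.

\begin{example}\label{ex:hs}
Let $r\ge4$ be even. Consider the HS with one mode, $\dot z=z^2+z^r$, $D=\RR$,
$\II=\{z\le0\}$ and $\UU=\{z>0\}$, and with one jump $z\mapsto2z$ that is always
enabled. Then $\varphi=z$ is a certificate, with $\psi(\theta)=\theta^2+\theta^r$
and $c=2$. We show that no polynomial $\psi$ of degree less than $r$ admits a
certificate of any degree.

Let $\varphi$ be a certificate. By \eqref{eq:sign}, its lowest and highest terms
have odd degrees $m$ and $m'$. The polynomial $c\varphi(z)-\varphi(2z)$ is
non-negative, so it can neither begin nor end with a term of odd degree. Hence
$2^m=c=2^{m'}$, and $\varphi=bz^m$ with $b>0$. Condition \eqref{eq:gbc} becomes
\[
bm\,(z^{m+1}+z^{m-1+r})\le\psi(bz^m).
\]
The left side is non-negative, so $\psi\ge0$ and $\psi(0)=\psi'(0)=0$. Letting
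$z\to0$ gives $m+1\ge2m$, that is, $m=1$. Letting $z\to\infty$ shows that $\psi$
grows at least like $\theta^r$. \qed
\end{example}

\section{Concluding Remarks}\label{sec:con}

For polynomial certificates, we have obtained the following.
\begin{itemize}
\item A degree gap with no computable bound between quadratic comparison
functions and the exponential condition. It occurs in fixed dimension with a
fixed safety margin, and it extends to the size of vector certificates with a
constant matrix.
\item A gap of the same kind between combined certificates and single inductive
polynomials.
\item A complete library $\{\alpha\theta+\theta^2\mid\alpha\in\RR\}$ for CDSs.
It loses no degree on bounded domains, and its worst-case loss on unbounded
domains is singly exponential in the dimension. Under the jump condition of
\cite{DGXZ}, it is not complete for HSs with unbounded domains.
\end{itemize}

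These results concern the existence of certificates. The quadratic condition is
not affine in the unknown coefficients, and we do not claim that its small
certificates can be found by a single SDP. We also do not know the least
dimension in which the two non-recursive gaps occur. In particular, it would be
interesting to know whether the existence of an exponential certificate is
decidable for planar systems.

\begin{thebibliography}{99}\small

\bibitem{BPR06} S.~Basu, R.~Pollack, and M.-F.~Roy.
\emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.

\bibitem{BP94} A.~Berman and R.~J.~Plemmons.
\emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

\bibitem{Bou26} O.~Bournez.
One polynomial field for every Euler step and the flow: polynomial dynamics for
P and PSPACE. arXiv:2610.40025, 2026.

\bibitem{DGXZ} L.~Dai, T.~Gan, B.~Xia, and N.~Zhan.
Barrier certificates revisited. arXiv:1310.6481, 2013. Journal version:
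\emph{J. Symbolic Comput.}, 80:62--86, 2017. We refer to the arXiv version.

\bibitem{GBC08} D.~S.~Gra\c{c}a, J.~Buescu, and M.~L.~Campagnolo.
Boundedness of the domain of definition is undecidable for polynomial ODEs.
\emph{Electron. Notes Theor. Comput. Sci.}, 202:49--57, 2008.

\bibitem{Har80} J.~Hartmanis.
On the succinctness of different representations of languages.
\emph{SIAM J. Comput.}, 9(1):114--120, 1980.

\bibitem{Kong13} H.~Kong, F.~He, X.~Song, W.~N.~N.~Hung, and M.~Gu.
Exponential-condition-based barrier certificate generation for safety
verification of hybrid systems. In \emph{CAV}, 2013.

\bibitem{Kor26} M.~Korda.
Lyapunov stability of polynomial vector fields is undecidable.
arXiv:2609.22058, 2026.

\bibitem{LZZ11} J.~Liu, N.~Zhan, and H.~Zhao.
Computing semi-algebraic invariants for polynomial dynamical systems.
In \emph{EMSOFT}, 2011.

\bibitem{Mas49} J.~L.~Massera.
On Liapounoff's conditions of stability. \emph{Ann. of Math.}, 50:705--721, 1949.

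\bibitem{Mat93} Yu.~V.~Matiyasevich.
\emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{MF71} A.~R.~Meyer and M.~J.~Fischer.
Economy of description by automata, grammars, and formal systems.
In \emph{12th Symposium on Switching and Automata Theory}, 1971.

\bibitem{Pee09} M.~M.~Peet.
Exponentially stable nonlinear systems have polynomial Lyapunov functions on
bounded regions. \emph{IEEE Trans. Automat. Control}, 54(5):979--987, 2009.

\bibitem{Pla12} A.~Platzer.
The structure of differential invariants and differential cut elimination.
\emph{Log. Methods Comput. Sci.}, 8(4), 2012.

\bibitem{PJ04} S.~Prajna and A.~Jadbabaie.
Safety verification of hybrid systems using barrier certificates.
In \emph{HSCC}, 2004.

\bibitem{Put93} M.~Putinar.
Positive polynomials on compact semi-algebraic sets.
\emph{Indiana Univ. Math. J.}, 42(3):969--984, 1993.

\bibitem{Ric68} D.~Richardson.
Some undecidable problems involving elementary functions of a real variable.
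\emph{J. Symbolic Logic}, 33(4):514--520, 1968.

\bibitem{SLL26} I.~O.~Shevchenko, J.~Liu, and X.~Liu.
Global asymptotic stability of homogeneous polynomial vector fields is
undecidable. arXiv:2610.12434, 2026.

\bibitem{SGTP18} A.~Sogokon, K.~Ghorbal, Y.~K.~Tan, and A.~Platzer.
Vector barrier certificates and comparison systems. In \emph{FM}, 2018.

\bibitem{Sun21} Z.-W.~Sun.
Further results on Hilbert's tenth problem.
\emph{Sci. China Math.}, 64:281--306, 2021.

\bibitem{Wang21} Q.~Wang, M.~Chen, B.~Xue, N.~Zhan, and J.-P.~Katoen.
Synthesizing invariant barrier certificates via difference-of-convex
programming. In \emph{CAV}, 2021.

\bibitem{Wu24} H.~Wu, S.~Feng, T.~Gan, J.~Wang, B.~Xia, and N.~Zhan.
On completeness of SDP-based barrier certificate synthesis over unbounded
domains. In \emph{FM}, 2024. arXiv:2312.15416.

\bibitem{ZZG26} Y.~Zhao, T.~Zhao, and T.~Gan.
Limits of polynomial converse Lyapunov theory: global nonexistence and
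exponential degree complexity. arXiv:2612.03890, 2026.

\end{thebibliography}

\end{document}
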